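# E-variable-approximability under repeated sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A family of distributions is e-variable-approximable if one can test it, losing only a constant factor, by estimating the parameter and evaluating an arbitrary e-variable for the fitted distribution. We ask whether this property survives when one observation is replaced by an i.i.d. sample.

For location families on $\mathbb R^d$ with a positive $C^2$ density vanishing at infinity, we prove a dichotomy. The best factor stays bounded if the observed information per observation is bounded above and below at all roots of all likelihood equations. Otherwise it tends to infinity with the sample size. For positive log-concave densities on the line we find the best factor at every sample size, up to absolute constants. In particular, Laplace samples are approximable exactly when their size is odd. A Cauchy sample of size $n$ requires $n$ fitted distributions.

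The same results decide when the algorithmic randomness test for the class can be evaluated at a computable estimate.

## 1 Introduction

### 1.1 History

An e-variable is a non-negative statistic whose expectation under the null hypothesis is at most one [12]. The notion comes from Levin's uniform tests of randomness [9]. In that theory a class of distributions is tested by taking the infimum of the universal test over the class. Bienvenu et al. [1] proved that this infimum is lower semicomputable for effectively compact classes. Vovk [14] showed that for the Bernoulli class it is attained, up to a constant factor, at a rounded maximum likelihood estimate.

Potapov and Kalnishkan [11] isolated the statistical property behind Vovk's theorem and named it *e-variable-approximability*. They gave sufficient conditions for it and deduced formulas for several class tests. For the normal mean and the normal variance, their results cover samples of any size with a factor independent of the size. For the Cauchy location family they cover one observation. They also showed that the unrounded maximum likelihood estimator can fail. We know of no earlier result that rules out all estimators for a family.

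Location families have classical characterisations through their samples; see [3] for those based on maximum likelihood. The closest in form to ours is due to Dynkin [4] and Ferguson [5]: the normal and log-gamma families are the only location families on the line that are one-parameter exponential families.

### 1.2 Our contribution

Our question is the following. *For which location families does approximability persist as the sample grows?*

One might expect it to persist in every regular family, because the likelihood of a large typical sample is nearly Gaussian. Theorem 1 gives a necessary and sufficient condition, and the condition is restrictive. For a symmetric density $\mathrm e^{-V}$ it reads
$$aI\preceq\nabla^2V\preceq bI\qquad\text{for some }0<a\le b.$$
On the line, without symmetry, it reads
$$a+\lambda V'\le V''\le b+\mu V'\qquad\text{for some }0<a\le b\text{ and }\lambda,\mu\in\mathbb R.$$
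The case $a=b$ gives exactly the Dynkin–Ferguson families. These include both continuous families for which [11] obtained a factor independent of the sample size.

Theorems 2 and 3 treat a fixed sample size. They show that two Laplace observations, or two Cauchy observations, already defeat every estimator.

Theorems 4 and 5 are the algorithmic counterparts. They rest on a converse to the implication proved in [11]: a computable plug-in formula for the class test forces approximability.

## 2 Preliminaries

### 2.1 E-variables and estimators

Throughout, $f=\mathrm e^{-V}$ is a positive continuous probability density on $\mathbb R^d$, and $V(y)\to\infty$ as $|y|\to\infty$. Let $\mathbb P^n_\theta$ have density
$$p_\theta(x)=\prod_{i=1}^n f(x_i-\theta),$$
and let $\mathcal P_n=\{\mathbb P^n_\theta\}_{\theta\in\mathbb R^d}$.

**Definition 2.1** (after [11]). An *estimator* $\phi$ consists of a countable net $\mathcal S\subset\mathbb R^d$ and measurable functions $\phi_s\ge0$ of the sample, with $\sum_{s\in\mathcal S}\phi_s=1$ almost everywhere. Its *factor* is
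$$\sup\ \mathbb E_\theta\sum_{s\in\mathcal S}\phi_s(X)e_s(X).$$
The supremum is over all $\theta$ and all families $(e_s)$ in which $e_s$ is an e-variable for $\mathbb P^n_s$. We write $C_n\in[1,\infty]$ for the infimum of the factors of all estimators.

An estimator is *deterministic* if $\phi_s=\mathbb I\{\hat s=s\}$ for some statistic $\hat s$. In [11], approximability means that a deterministic estimator has a finite factor, and continuous approximability allows partitions of unity. Our lower bounds hold for all estimators and our upper bounds use deterministic ones, so the theorems apply to both notions.

### 2.2 Likelihoods

For a sample $x$, let $\pi_x(\theta)=p_\theta(x)/\int p_v(x)\,dv$ be the posterior density under the flat prior. We use the same symbol for the posterior measure.

A *weighted sample* is a finitely supported probability measure $Q$ on $\mathbb R^d$. Put
$$\ell_Q(\theta)=\int V(y-\theta)\,Q(dy),$$
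and let $M(Q)$ be the set of global minimisers of $\ell_Q$. If $Q$ is the empirical distribution of $x$, then $p_\theta(x)=\exp(-n\ell_Q(\theta))$. The Hessian of $\ell_Q$ at a critical point is then the observed information per observation.

**Definition 2.2.** A function $V\in C^2$ satisfies *condition (I)* if there are $0<a\le b$ such that, for every weighted sample $Q$,
$$\int\nabla V\,dQ=0\quad\Longrightarrow\quad aI\preceq\int\nabla^2V\,dQ\preceq bI.$$

Translating $Q$ translates $\ell_Q$. So (I) bounds the Hessian of every $\ell_Q$ at each of its critical points.

### 2.3 Randomness tests

Let $\mathcal X$ be the disjoint union of the spaces $(\mathbb R^d)^n$. A *uniform test* is a lower semicomputable (l.s.c.) function $g(x\mid\mathbb P)\ge0$ that is an e-variable for every probability measure $\mathbb P$ on $\mathcal X$. Some uniform test $\mathbf t$ dominates every other one up to a constant factor [6, 8]. The test for the class is
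$$\mathbf t^{\mathcal P_n}(x)=\inf_\theta\mathbf t(x\mid\mathbb P^n_\theta).$$

### 2.4 Organisation

Section 3 contains the statistical results and Section 4 their algorithmic consequences. Section 5 gives examples and open questions. Notation and most proofs are in the appendices.

## 3 E-variable-approximability of samples

### 3.1 Main results

We begin with a formula for the factor. Its upper bound is the computation used in [11].

**Lemma 1.** *The factor of $\phi$ equals $\sup_\theta\sum_sW_s(\theta)$, where*
$$W_s(\theta)=\operatorname*{ess\,sup}_x\ \phi_s(x)\frac{p_\theta(x)}{p_s(x)}.$$

The next lemma bounds the factor of every estimator from below, using only finitely many likelihoods. Its proof averages over translations, as in the Hunt–Stein argument.

**Lemma 2.** *Suppose that an estimator for $\mathcal P_n$ has factor at most $C$. Let $\pi_1,\dots,\pi_N$ be the posteriors of any $N$ samples of size $n$. Let $T_j\subset\mathbb R^d$ be compact and $U_j\subset\mathbb R^d$ be Borel. Put*
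$$c_j=\inf_{\sigma\in\mathbb R^d}\pi_j\big(T_j\setminus(\sigma+U_j)\big),\qquad D=\sup_{u\in\mathbb R^d}\sum_{j:\,u\notin U_j}\pi_j(T_j-u).$$
*Then $\sum_jc_j\le CD$.*

*In particular, if $\pi_j(T_j)\ge1-1/N$ and $U_j=\bigcup_{i<j}(T_i-T_i)$ for all $j$, then $\sum_jc_j\le2C$.*

We will apply this to likelihoods of very different widths. We will also apply it to likelihoods with tied maxima, where it requires many different displacements between the tied points. The following topological lemma produces infinitely many displacements from a single tie.

**Lemma 3.** *Let $q\mapsto M_q\subset\mathbb R^d$ be a set-valued map on $[0,1]^2$ with non-empty values and compact graph. Let $\Delta\ne0$. Suppose that for all $r,t\in[0,1]$,*
$$0,\Delta\in M_{(0,t)},\qquad 0\in M_{(r,0)},\qquad \Delta\in M_{(r,1)},\qquad t\Delta\in M_{(1,t)}.$$
*Then $\mathcal D=\bigcup_q(M_q-M_q)$ is infinite.*

In the other direction, condition (I) controls the whole likelihood. The uniqueness assertion below is essentially the criterion of [10].

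**Lemma 4.** *Under (I), every $\ell_Q$ has a unique critical point $\hat\theta$. There are $c,\Lambda>0$, independent of $Q$, such that for all $u$,*
$$c\min(|u|,|u|^2)\le\ell_Q(\hat\theta+u)-\ell_Q(\hat\theta)\le\tfrac b2\,\mathrm e^{\Lambda|u|}|u|^2.$$

**Theorem 1.** *Let $V\in C^2(\mathbb R^d)$.*

1. *If (I) holds, then rounding the maximum likelihood estimate to $n^{-1/2}\mathbb Z^d$ has a factor bounded uniformly in $n$.*
2. *If (I) fails, then $C_n\to\infty$.*

No convexity or tail condition on $V$ is assumed beyond that of Section 2.1.

**Corollary 1.** *Let $V\in C^2$.*

1. *If $f$ is even, then $\sup_nC_n<\infty$ if and only if $aI\preceq\nabla^2V\preceq bI$ for some $0<a\le b$.*
2. *If $d=1$, then $\sup_nC_n<\infty$ if and only if there are $0<a\le b$ and $\lambda,\mu\in\mathbb R$ with*
$$a+\lambda V'\le V''\le b+\mu V'.\tag{1}$$

*Proof.* In both cases the inequalities imply (I) by integration. Conversely, assume (I). For the first claim take $Q=(\delta_y+\delta_{-y})/2$.

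For the second, let $V'(y)>0>V'(z)$. Put masses proportional to $-V'(z)$ at $y$ and to $V'(y)$ at $z$. Then (I) gives
$$\frac{V''(y)-a}{V'(y)}\ge\frac{V''(z)-a}{V'(z)}.$$
Both signs of $V'$ occur, so some real $\lambda$ separates all the left sides from all the right sides. This proves $V''\ge a+\lambda V'$ wherever $V'\ne0$. Where $V'=0$, use a point mass. The upper bound is obtained in the same way. ∎

For log-concave densities on the line we can drop smoothness and fix the sample size. Put
$$h(x)=\max_\theta\pi_x(\theta),\qquad R_n=\frac{\sup_{x\in\mathbb R^n} h(x)}{\inf_{x\in\mathbb R^n} h(x)}\in[1,\infty].$$
The number $1/h(x)$ is the width of the likelihood, so $\log_2R_n$ counts the scales on which this width can lie.

**Theorem 2.** *There is an absolute constant $K$ such that, for every positive log-concave density on $\mathbb R$ and every $n$,*
$$K^{-1}(1+\log R_n)\le C_n\le K(1+\log R_n).$$
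*The upper bound is achieved by a deterministic estimator.*

**Corollary 2.** *For the Laplace density $\frac12\mathrm e^{-|y|}$, we have $C_n=\infty$ for even $n$ and $C_n\asymp1+\log n$ for odd $n$.*

*Proof.* For even $n$, the likelihood is constant between the two middle observations. Hence $\inf h=0$.

For odd $n$, the slope of the log-likelihood has absolute value between $1$ and $n$ on each side of the median. Hence $1/2\le h\le n/2$. The upper value occurs when all observations coincide. The lower value is approached as the other observations move away from the median. Thus $R_n=n$. ∎

### 3.2 Approximation by lists

When one fitted distribution is not enough, we can fit several and report the smallest e-value.

**Definition 3.1.** A *$k$-list estimator* consists of a countable net $\mathcal S$ and measurable functions $\phi_L\ge0$, indexed by the non-empty sets $L\subseteq\mathcal S$ with $\#L\le k$. The functions sum to one almost everywhere. Its factor is defined as in Definition 2.1, using the statistic
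$$\sum_L\phi_L(x)\min_{s\in L}e_s(x).$$

The case $k=1$ is Definition 2.1. The Cauchy likelihood is well known to have several local maxima [13]. For approximability, every observation can contribute a maximum that must be taken into account.

**Theorem 3.** *Let $f$ be the standard Cauchy density and $n\ge2$. The list $\{\lfloor x_1\rfloor,\dots,\lfloor x_n\rfloor\}$ has factor at most $5\cdot6^n$. Every $(n-1)$-list estimator has infinite factor. In particular, $C_n=\infty$.*

## 4 Randomness tests for the class

In this section $f$ is computable. The first lemma is the standard trimming argument; see [7, Theorem 4.1.1] and [11, Lemma 4].

**Lemma 5.** *For every l.s.c. function $g:\mathcal X\to[0,\infty]$ there is a constant $K$ such that $g\le K\,\mathbf t(\cdot\mid\mathbb P)$ whenever $\int g\,d\mathbb P\le1$.*

Call a sequence $\phi=(\phi^n)$ of list estimators *effective* if the nets are uniformly computable sequences of distinct points and the functions $\phi_L^n$ are l.s.c. uniformly in $n$ and $L$. This covers computable partitions of unity. It also covers rounding with effectively open cells and null boundaries. For a sample of size $n$, put
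$$\mathbf t^\phi(x)=\sum_L\phi^n_L(x)\min_{s\in L}\mathbf t(x\mid\mathbb P^n_s).$$

**Lemma 6.** *Let $\phi$ be effective and $\mathcal N\subseteq\mathbb N$. Suppose that $\mathbf t^\phi(x)\le K\,\mathbf t^{\mathcal P_n}(x)$ for all $n\in\mathcal N$ and all samples $x$ of size $n$. Then the factors of $\phi^n$, $n\in\mathcal N$, are bounded.*

**Theorem 4.** *Let $V\in C^2(\mathbb R^d)$ be computable.*

1. *Suppose that (I) holds. Let $\hat s(x)$ be any point of $n^{-1/2}\mathbb Z^d$ nearest to the maximum likelihood estimate. Then*
$$\mathbf t^{\mathcal P_n}(x)=^\times\mathbf t(x\mid\mathbb P^n_{\hat s(x)}),$$
*with constants independent of $n$ and $x$.*
2. *Suppose that (I) fails. For every effective sequence $\phi$ of estimators, every $K$ and all large $n$, some sample $x$ of size $n$ satisfies $\mathbf t^\phi(x)>K\,\mathbf t^{\mathcal P_n}(x)$.*

**Theorem 5.** *For the Cauchy family and each fixed $n\ge2$,*
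$$\mathbf t^{\mathcal P_n}(x)=^\times\min_{1\le i\le n}\mathbf t(x\mid\mathbb P^n_{\lfloor x_i\rfloor}).$$
*No effective $(n-1)$-list estimator satisfies $\mathbf t^\phi\le^\times\mathbf t^{\mathcal P_n}$. For the Laplace family with even $n$, no effective estimator satisfies this inequality.*

For $n=1$ the Cauchy formula is Theorem 6 of [11].

## 5 Discussion

### 5.1 Discussion of condition (I)

In the examples we omit normalising constants from $V$.

**Example 1.** If $a=b$ in (1), then $\lambda=\mu$, because $V'$ takes both signs. Thus $V''=a+\lambda V'$. The solutions give the normal densities for $\lambda=0$ and the log-gamma densities for $\lambda\ne0$. The normal variance family belongs to the second case after the substitution $y=\log|x|$, which gives $V=\mathrm e^{2y}/2-y$.

**Example 2.** The logistic and Student densities are even and have $V''\to0$ at infinity. Hence $C_n\to\infty$ for them.

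**Example 3.** The equal mixture of $\mathcal N(-\tau,1)$ and $\mathcal N(\tau,1)$ has $V''=1-\tau^2/\cosh^2(\tau y)$. Its location family has a bounded factor exactly when $|\tau|<1$.

**Example 4.** Log-concavity is not necessary. The function $V=\mathrm e^y-y+\frac12\sin y$ is not convex. However, $V''-V'=1-\frac12(\sin y+\cos y)$, so (1) holds with $\lambda=\mu=1$.

The samples used in our lower bounds are atypical. They matter because approximability quantifies over all e-variables, and an e-variable may be very large on a rare event. The results therefore do not conflict with asymptotic normality.

### 5.2 Further research

Theorem 1 does not give the rate at which $C_n$ diverges. Theorem 2 gives the rate in the log-concave case on the line, and it would be interesting to find it in higher dimensions. We also do not know which location families admit a list size and a factor that are both bounded in $n$. Finally, Lemma 2 uses translation invariance, so general curved families need a different argument.

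## Appendix A. Notation

- $\mathrm e$ is the base of the natural logarithm, and $e_s$ denotes an e-variable.
- $|u|$ is the Euclidean norm, and $B_r$ is the closed ball of radius $r$ about $0$.
- $\operatorname{vol}$ is Lebesgue measure, and $\#A$ is cardinality.
- $A-B=\{u-v:u\in A,\ v\in B\}$.
- $x+t$ is the sample $(x_1+t,\dots,x_n+t)$.
- $H_Q=\nabla^2\ell_Q(0)$, and $\preceq$ is the usual order on symmetric matrices.
- $\le^\times$ and $=^\times$ denote relations that hold up to constant factors.

## Appendix B. Proofs about e-variable-approximability

### B.1 Proofs of lemmas

**Proof of Lemma 1.** We have $\mathbb E_\theta\phi_se_s\le W_s(\theta)\,\mathbb E_se_s\le W_s(\theta)$. Conversely, let $w<W_s(\theta)$. The set $A=\{\phi_sp_\theta>wp_s\}$ has positive measure, and $e_s=\mathbb I_A/\mathbb P^n_s(A)$ satisfies $\mathbb E_\theta\phi_se_s\ge w$. These choices can be made separately for each $s$. ∎

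**Proof of Lemma 2.** The ratio $p_\theta/p_s$ is continuous. Hence at every Lebesgue point $x$ of $\phi_s$,
$$\phi_s(x)p_\theta(x)\le W_s(\theta)p_s(x)\qquad\text{for all }\theta.$$
Call a sample $x$ *good* if, for almost every $t$, the translate $x+t$ is a Lebesgue point of every $\phi_s$ and $\sum_s\phi_s(x+t)=1$. By Fubini's theorem almost every sample is good.

Since $f$ is bounded, continuous and integrable, $x\mapsto\pi_x$ is continuous in total variation. The numbers $c_j$ and $D$ are continuous in the posteriors in the same sense. We may therefore assume that our samples $x^1,\dots,x^N$ are good.

Using $p_\theta(x^j+t)=p_{\theta-t}(x^j)$, we obtain for almost every $t$ and all $s,\theta$
$$\phi_s(x^j+t)\,\pi_j(\theta-t)\le W_s(\theta)\,\pi_j(s-t).$$
Multiply by $\mathbb I\{\theta-t\in T_j,\ \theta-s\notin U_j\}$, integrate over $t$, and sum over $s$ and $j$. By Lemma 1, the right side becomes
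$$\sum_sW_s(\theta)\sum_{j:\,\theta-s\notin U_j}\pi_j\big(T_j-(\theta-s)\big)\le CD.$$

Now integrate the left side over $\theta\in B_R$. Choose $r$ such that every $T_j$ lies in $B_r$. For $t\in B_{R-r}$,
$$\int_{B_R}\pi_j(\theta-t)\,\mathbb I\{\theta-t\in T_j,\ \theta-s\notin U_j\}\,d\theta=\pi_j\big(T_j\setminus(s-t+U_j)\big)\ge c_j.$$
The weights $\phi_s(x^j+t)$ sum to one, so
$$\operatorname{vol}(B_{R-r})\sum_jc_j\le\operatorname{vol}(B_R)\,CD.$$
Let $R\to\infty$.

For the last assertion, fix $u$. Among the indices $j$ with $u\notin U_j$, at most one has $u\in T_j-T_j$. For each of the others, $T_j-u$ is disjoint from $T_j$ and so has $\pi_j$-measure at most $1/N$. Thus $D\le2$. ∎

**Proof of Lemma 3.** The argument is a discrete version of the fact that a closed one-form on a disc has integral zero over the boundary.

Suppose that $\mathcal D$ is finite. Note that $0,\Delta\in\mathcal D=-\mathcal D$. Choose $\varepsilon>0$ such that every non-zero sum of four elements of $\mathcal D$ has norm greater than $4\varepsilon$.

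By compactness of the graph, there is $\delta>0$ with the following property. If $|q-q'|\le\delta$, $m\in M_q$ and $m'\in M_{q'}$, then $m'-m$ is within $\varepsilon$ of an element of $\mathcal D$. This element is unique by the choice of $\varepsilon$.

Take a square grid on $[0,1]^2$ with mesh at most $\min(\delta,\varepsilon/|\Delta|)$. Select $m(q)\in M_q$ at each vertex $q=(r,t)$. On the boundary, select

- $0$ on the side $t=0$;
- $t\Delta$ on the side $r=1$;
- $\Delta$ on the side $t=1$;
- $0$ on the side $r=0$, except at the corner $(0,1)$.

Label each oriented edge $qq'$ by the element of $\mathcal D$ within $\varepsilon$ of $m(q')-m(q)$. Reversing an edge negates its label.

The increments of $m$ around a cell sum to zero. The four labels therefore have a sum of norm at most $4\varepsilon$, which must be zero. Summing over all cells shows that the boundary labels sum to zero. But every boundary label is zero except for one edge on the side $r=0$, whose label is $\pm\Delta$. This is a contradiction. ∎

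**Proof of Lemma 4.** Choose $R$ such that $V>V(0)+1$ on the boundary of $B_R$. If $|\xi|=1/R$, the minimum of $V(y)-\xi\cdot y$ over $B_R$ is attained in the interior. So $\xi=\nabla V(y)$ for some $y\in B_R$.

Let $\gamma=\int\nabla V\,dQ\neq0$ and $\kappa=R|\gamma|$. Choose $y\in B_R$ with $\nabla V(y)=-\gamma/\kappa$, and apply (I) to $(Q+\kappa\delta_y)/(1+\kappa)$. Write $\ell=\ell_Q$ and $g=|\nabla\ell|$. Translating $Q$, we obtain at every point
$$(a-\Lambda g)I\preceq\nabla^2\ell\preceq(b+\Lambda g)I,\qquad\Lambda=R\Big(b+\max_{B_R}\|\nabla^2V\|\Big).\tag{2}$$
Where $g=0$, this is (I) itself.

Consider the flow $\dot\theta=-\nabla\ell(\theta)$. Its trajectories stay in compact sublevel sets, and all critical points are non-degenerate local minima. So every trajectory converges to a critical point, and the basins of attraction are open. Since $\mathbb R^d$ is connected, there is just one critical point $\hat\theta$.

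For the lower bound we use a Łojasiewicz-type estimate. Put $z=\ell-\ell(\hat\theta)$ and $g_0=a/(2\Lambda)$. Along the flow, $\dot z=-g^2$. By (2), $\frac d{dt}g^2\le-ag^2$ whenever $g\le g_0$. A trajectory starting at a point with $g\le g_0$ therefore stays in that region, and at its starting point
$$z=\int_0^\infty g^2\,dt\le g^2/a.$$
Hence $g\ge\min(g_0,\sqrt{az})$ everywhere. The length of the trajectory from $\hat\theta+u$ is $\int dz/g$, so
$$|u|\le z/g_0+2\sqrt{z/a},\qquad z=z(\hat\theta+u).$$
It follows that $z\ge\min(g_0|u|/2,\ a|u|^2/16)$.

For the upper bound, (2) gives $\|\nabla^2\ell\|\le b+\Lambda g$. Grönwall's inequality along a ray from $\hat\theta$ yields $g(\hat\theta+u)\le b|u|\mathrm e^{\Lambda|u|}$. Integrate once more. ∎

### B.2 Proof of Theorem 1

We need two further facts. In both, $V\in C^2$.

**Lemma 7.** *There is a weighted sample $Q_*$ with $M(Q_*)=\{0\}$ and $H_{Q_*}\succ0$.*

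*Proof.* Fix $v>\min V$. Put
$$\Omega=\{V<v\},\qquad\chi=(v-V)_+^2,\qquad\ell(\theta)=\int V(y-\theta)\chi(y)\,dy.$$
The function $\Phi(z)=-\frac13(v-z)_+^3$ is concave, and $\chi=\Phi'(V)$. The tangent inequality gives
$$\ell(\theta)-\ell(0)\ge\int\big[\Phi(V(y-\theta))-\Phi(V(y))\big]\,dy=0.$$
Equality forces $V(y-\theta)=V(y)$ on $\Omega$, and hence $\Omega-\theta\subseteq\Omega$. Since $\Omega$ is bounded and non-empty, this forces $\theta=0$.

Integration by parts gives
$$\nabla^2\ell(0)=2\int(v-V)_+\nabla V\,\nabla V^{\mathsf T}dy.$$
If this matrix had a null vector $w\ne0$, then $V$ would be constant along the line in direction $w$ through any point of $\Omega$. That is impossible.

Approximate the normalised measure $\chi\,dy$ weakly by weighted samples $Q$ supported in $\overline\Omega$. The functions $\ell_Q$ converge to $\ell/\int\chi$ in $C^2$ on compact sets. They also tend to infinity as $|\theta|\to\infty$, uniformly in $Q$. A sufficiently good approximation therefore has a unique, non-degenerate minimiser. Translate it to the origin. ∎

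Given a weighted sample $Q$ and a size $n$, form a sample from $n_y$ copies of each atom $y$, where $|n_y-nQ(\{y\})|\le1$. Denote its posterior by $\pi^{Q,n}$. Its likelihood is $\exp(-n\ell_Q-\rho_n)$, where
$$\rho_n(\theta)=\sum_y\big(n_y-nQ(\{y\})\big)V(y-\theta).$$

**Lemma 8.** *Suppose that all global minimisers of $\ell_Q$ are non-degenerate. Then the total variation distance between $\pi^{Q,n}$ and*
$$\sum_{m\in M(Q)}w_{n,m}\,\mathcal N\big(m,(n\nabla^2\ell_Q(m))^{-1}\big),\qquad w_{n,m}\propto\frac{\mathrm e^{-\rho_n(m)}}{\sqrt{\det\nabla^2\ell_Q(m)}},$$
*tends to zero as $n\to\infty$.*

*Proof.* This is Laplace's method. The set $M(Q)$ is compact and discrete, hence finite. Put $z=\ell_Q-\min\ell_Q$. The functions $\rho_n$ are bounded and equicontinuous on compact sets, and $|\rho_n|\le K(1+z)$ for some $K=K(Q)$. Jensen's inequality gives $\mathrm e^{-\ell_Q(\theta)}\le\int f(y-\theta)\,Q(dy)$, so $\mathrm e^{-z}$ is integrable.

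Outside small fixed balls about the minimisers, the integral of $\mathrm e^{-nz-\rho_n}$ is therefore exponentially small. Inside the ball about $m$, substitute $\theta=m+u/\sqrt n$. Then $\mathrm e^{-nz-\rho_n+\rho_n(m)}$ converges to $\exp(-u^{\mathsf T}\nabla^2\ell_Q(m)u/2)$ under a Gaussian majorant. Apply dominated convergence. ∎

**Proof of part 1.** Let $\hat\theta(x)$ be the maximum likelihood estimate. It is unique by Lemma 4, and hence continuous in $x$. For $s\in n^{-1/2}\mathbb Z^d$, put
$$G_s=\{x:\|\hat\theta(x)-s\|_\infty<n^{-1/2}\}.$$
Let $x\in G_s$ have empirical distribution $Q$, and put $z=\ell_Q-\min\ell_Q$. Lemma 4 gives
$$nz(s)\le\tfrac{bd}2\mathrm e^{\Lambda\sqrt d},\qquad nz(\theta)\ge c\big(\sqrt n\,|\theta-\hat\theta|-1\big)\ge c\big(\sqrt n\,|\theta-s|-\sqrt d-1\big).$$
Thus $p_\theta/p_s\le K\exp(-c\sqrt n\,|\theta-s|)$ on $G_s$, with $K$ independent of $n$. For any e-variables $e_s$,
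$$\mathbb E_\theta\sum_s\mathbb I_{G_s}e_s\le K\sum_{k\in\mathbb Z^d}\mathrm e^{-c|\sqrt n\theta-k|}\le K',\tag{3}$$
uniformly in $n$ and $\theta$. If $s$ is a grid point nearest to $\hat\theta(x)$, then $x\in G_s$. So (3) bounds the factor of the rounded estimator. ∎

**Proof of part 2.** Suppose that for infinitely many $n$ there is an estimator with factor at most $C$. All limits below are taken along these $n$. We prove (I) in four steps.

*Step 1: there are $0<\alpha\le\beta$ such that $\alpha\le\det H_Q\le\beta$ whenever $M(Q)=\{0\}$ and $H_Q\succ0$.*

Suppose not. Fix an integer $N>\max(4C,4)$, and choose $R$ with $\mathcal N(0,I)(B_R)>1-1/N$. For any $\varepsilon\in(0,1)$ we can find such weighted samples $Q_1,\dots,Q_N$ whose Hessians satisfy $\det H_{j+1}\le\varepsilon^2\det H_j$. Put
$$\pi_j=\pi^{Q_j,n},\qquad T_j=\{\theta:n\,\theta^{\mathsf T}H_j\theta\le R^2\},\qquad U_j=\bigcup_{i<j}(T_i-T_i).$$
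By Lemma 8, $\pi_j(T_j)\ge1-1/N$ for large $n$.

The set $T_i-T_i$ has volume $\operatorname{vol}(B_{2R})\,n^{-d/2}(\det H_i)^{-1/2}$. The normal density approximating $\pi_j$ is at most $n^{d/2}(\det H_j)^{1/2}$. Hence, uniformly in $\sigma$,
$$\pi_j(\sigma+U_j)\le N\operatorname{vol}(B_{2R})\,\varepsilon+o(1).$$
For small $\varepsilon$ and large $n$ this is at most $1/4$, so $c_j\ge1/2$. Lemma 2 gives $N/2\le2C$, a contradiction.

*Step 2: there are $0<a\le b$ such that $aI\preceq\nabla^2\ell_Q(m)\preceq bI$ for every $Q$ and every $m\in M(Q)$.*

Translate so that $m=0$. Then $H_Q\succeq0$. For $0<r\le1$, the weighted sample $(1-r)Q+rQ_*$ satisfies the hypotheses of Step 1.

Taking $r=1/2$ gives $\det(H_Q+H_{Q_*})\le2^d\beta$. All eigenvalues of this matrix are at least the least eigenvalue of $H_{Q_*}$. Its largest eigenvalue is therefore bounded, and $H_Q\preceq bI$ with $b$ independent of $Q$. Letting $r\to0$ gives $\det H_Q\ge\alpha$. Hence $H_Q\succeq\alpha b^{1-d}I$.

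*Step 3: every $M(Q)$ is a single point.*

Suppose not. After a translation, $0,\Delta\in M(Q)$ with $\Delta\ne0$. Let $Q_*^v$ be the translate of $Q_*$ whose minimiser is $v$. For $q=(r,t)\in[0,1]^2$, put
$$Q_q=(1-r)Q+rQ_*^{t\Delta},\qquad M_q=M(Q_q).$$
These weighted samples have a bounded number of atoms, all in one compact set. Consequently all the sets $M_q$ lie in one ball, and $q\mapsto M_q$ has compact graph. The boundary conditions of Lemma 3 hold, so $\bigcup_q(M_q-M_q)$ is infinite.

The Hessians $\nabla^2\ell_{Q_q}$ are equicontinuous on compact sets. By Step 2, the points of $M_q$ are therefore separated by a distance independent of $q$. So $\#M_q$ is bounded. The errors $\rho_n$ are bounded on the common ball, uniformly in $q$ and $n$. Together with Step 2, this shows that all the weights in Lemma 8 are at least some $w>0$, independent of $q$, $n$ and $m$.

Fix $N>2C/w$. Choose $q_1,\dots,q_N$ successively as follows, writing $M_j=M_{q_j}$. The set
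$$F_j=\bigcup_{i<j}(M_i-M_i)$$
is finite. So we can choose $q_j$ and $m_j,m_j'\in M_j$ with $m_j-m_j'\notin F_j-F_j$.

Take $\eta>0$ such that $m_j-m_j'$ is at distance more than $6\eta$ from $F_j-F_j$ for every $j$. Put
$$\pi_j=\pi^{Q_{q_j},n},\qquad T_j=M_j+B_\eta,\qquad U_j=\bigcup_{i<j}(T_i-T_i)=F_j+B_{2\eta}.$$
By the choice of $\eta$, no translate of $U_j$ meets both $m_j+B_\eta$ and $m_j'+B_\eta$. Lemma 8 now gives $\pi_j(T_j)\to1$ and $c_j\ge w-o(1)$. Lemma 2 gives $Nw\le2C$, a contradiction.

*Step 4: every critical point is a global minimiser.*

Let $\nabla\ell_Q(0)=0$, and put $Q_r=(1-r)Q_*+rQ$. The origin is a critical point of every $\ell_{Q_r}$. The set
$$J=\{r\in[0,1]:0\in M(Q_r)\}$$
is closed and contains $0$.

It is also open. If $r_0\in J$, Steps 2 and 3 show that $0$ is the unique minimiser of $\ell_{Q_{r_0}}$ and is non-degenerate. For $r$ near $r_0$, the function $\ell_{Q_r}$ is therefore strictly convex on a fixed ball about $0$, and this ball contains $M(Q_r)$. Since $0$ is a critical point, $M(Q_r)=\{0\}$.

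Thus $1\in J$. Step 2 now yields (I). ∎

### B.3 Proof of Theorem 2

Let $\pi$ be a log-concave density on $\mathbb R$ with maximum $h$, attained at $m$. We use the standard bound [2]
$$\pi(m+u)\le h\,\mathrm e^{1-h|u|}.\tag{4}$$
Indeed, if $\pi(m+u)=h\mathrm e^{-z}$ with $z>0$, log-concavity gives $1\ge h|u|(1-\mathrm e^{-z})/z$. Hence $h|u|\le1+z$. The case $z=0$ is immediate.

For $T=[m-3/h,\ m+3/h]$, inequality (4) implies
$$\pi(T)\ge1-2\mathrm e^{-2}>0.72,\qquad\pi(T-u)\le2\mathrm e^{4-h|u|}.\tag{5}$$

*Lower bound.* The function $h$ is continuous on the connected space $\mathbb R^n$. If $R_n>2^{N-1}$, we can therefore find samples with heights $h_j=2^{j-1}h_1$ for $1\le j\le N$. Let $T_j$ be the corresponding intervals in (5), and let $U_j=\{u:h_j|u|\le1/10\}$. Then
$$c_j\ge0.72-0.2>\tfrac12,\qquad D\le\sum_{i\ge0}2\exp(4-2^i/10).$$
Lemma 2 bounds $C_n$ below by an absolute constant times $N$. Together with $C_n\ge1$, this proves the lower bound.

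*Upper bound.* Given $x$, choose $k\in\mathbb Z$ with $2^k\le h(x)<2^{k+1}$. Let $J$ be the interval $\{\pi_x\ge h/100\}$. By (5),
$$0.72\le h\operatorname{vol}(J)+0.06,$$
so $\operatorname{vol}(J)>2^{-k-2}$. Let $\hat s(x)$ be the leftmost point of $2^{-k-2}\mathbb Z$ in $J$.

By (4), $s=\hat s(x)$ satisfies $|s-m|<6/h$. Applying (4) again,
$$\frac{p_\theta(x)}{p_s(x)}\le100\exp\big(7-2^k|\theta-s|\big).$$
For fixed $k$, the sum of the right side over $s\in2^{-k-2}\mathbb Z$ is bounded by an absolute constant. At most $2+\log_2R_n$ values of $k$ occur. Apply Lemma 1. ∎

### B.4 Proof of Theorem 3

*Upper bound.* Fix $x$ and $\theta$. Let $x_i$ be an observation nearest to $\theta$, and let $s$ be an integer with $|s-x_i|<1$. For $j\ne i$ we have $|x_j-s|\le2|x_j-\theta|+1$. Hence
$$1+(x_j-s)^2\le6\big(1+(x_j-\theta)^2\big).$$
Also $1+(x_i-s)^2\le2$ and $1+(s-\theta)^2\le3(1+(x_i-\theta)^2)$. Multiplying these bounds gives
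$$\frac{p_\theta(x)}{p_s(x)}\le\frac{6^n}{1+(s-\theta)^2}.$$
For e-variables $e_s$, define
$$E(x)=\max\Big\{\min_ie_{s_i}(x):\ s_i\in\mathbb Z,\ |s_i-x_i|<1\text{ for all }i\Big\}.$$
The likelihood ratio bound yields
$$\mathbb E_\theta E\le6^n\sum_{s\in\mathbb Z}\frac{\mathbb E_se_s}{1+(s-\theta)^2}\le5\cdot6^n.\tag{6}$$
Since $E(x)\ge\min_ie_{\lfloor x_i\rfloor}(x)$, the first assertion follows.

*Lower bound.* Suppose that an $(n-1)$-list estimator has factor $C$. Below, $K$ denotes constants depending only on $n$. For $A\ge8$, put
$$I_i=[2iA,(2i+1)A],\qquad G=I_1\times\dots\times I_n.$$
For $\theta\in I_i$, define an event and a family of e-variables by
$$G_{i,\theta}=\{x\in G:|x_i-\theta|\le1\},\qquad e_s^{i,\theta}=\frac{\mathbb I_{G_{i,\theta}}}{\mathbb P_s^n(G_{i,\theta})}.$$

Suppose that $|s-\theta|\ge A/4$. Under $\mathbb P_s^n$, the event $|X_i-\theta|\le1$ has probability at most $KA^{-2}$. The point $s$ is at distance at least $A/2$ from all but one of the intervals $I_j$. So at least $n-2$ of the events $X_j\in I_j$, $j\ne i$, have probability at most $K/A$. It follows that
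$$e_s^{i,\theta}\ge A^n/K\quad\text{on }G_{i,\theta}.$$

Now take $x\in G$ and a list $L$ with $\#L<n$. The observations are at least $A$ apart, so some $x_i$ is at distance at least $A/2$ from $L$. The set $I_i\cap[x_i-1,x_i+1]$ has length at least one. For every $\theta$ in it,
$$\min_{s\in L}e_s^{i,\theta}(x)\ge A^n/K,\qquad p_\theta(x)\ge A^{-2(n-1)}/K.$$
Since $\operatorname{vol}(G)=A^n$, Fubini's theorem gives
$$nAC\ge\sum_i\int_{I_i}\mathbb E_\theta\sum_L\phi_L\min_{s\in L}e_s^{i,\theta}\,d\theta\ge\frac{A^n\cdot A^n\cdot A^{-2(n-1)}}K=\frac{A^2}K.$$
Letting $A\to\infty$ shows that $C=\infty$. ∎

## Appendix C. Proofs for randomness tests

**Proof of Lemma 5.** Write $g$ as the increasing limit of a computable sequence of bounded non-negative functions $g_k$, starting with $g_0=0$. The function
$$\tfrac12\sup\Big\{g_k(x):\int g_k\,d\mathbb P<2\Big\}$$
is a uniform test. It equals $g(x)/2$ whenever $\int g\,d\mathbb P\le1$. Apply universality of $\mathbf t$. ∎

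**Proof of Lemma 6.** Call a non-negative, compactly supported, rational piecewise linear function *basic*. A *witness* for $(n,k)$ consists of a rational point $\theta$, a finite subset $F$ of the $n$th net, and basic functions $(e_s)_{s\in F}$ such that
$$\mathbb E_se_s<1\quad(s\in F),\qquad\mathbb E_\theta\sum_{L\subseteq F}\phi^n_L\min_{s\in L}e_s>2^k.$$
These conditions are semidecidable.

A witness exists whenever the factor of $\phi^n$ exceeds $2^k$. To see this, start from $\theta$ and e-variables giving an expectation above $2^k$. By monotone convergence, restrict to a finite set $F$ and truncate each $e_s$. Scale the functions down slightly, and approximate each in $L^1(\mathbb P^n_\theta+\mathbb P_s^n)$ by a basic function. Finally, move $\theta$ to a rational point, using continuity of $\mathbb P_\theta^n$ in total variation.

For each $(n,k)$, search for a witness and keep the first one found. The measures $\mathbb P^n_s$, $s\in F$, are distinct and computable. So we can compute disjoint open balls about them in the space of probability measures. Intersect the ball about $\mathbb P_s^n$ with the effectively open set
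$$\Big\{\mathbb P:\int e_s\,d\mathbb P<1,\ \ \mathbb P\big((\mathbb R^d)^n\big)>\tfrac12\Big\},$$
and call the result $O_s^{n,k}$. It contains $\mathbb P_s^n$. For fixed $k$, these sets are disjoint for distinct pairs $(n,s)$. Therefore
$$g(x\mid\mathbb P)=\sum_{k\ge1}\frac1{k(k+1)}\sum_{n,s}e_s^{n,k}(x)\,\mathbb I\{\mathbb P\in O_s^{n,k}\}$$
is a uniform test. Here $e_s^{n,k}$ is the witness function, extended by zero to other sample sizes. Pairs $(n,k)$ without a witness contribute nothing.

By universality, $\mathbf t(\cdot\mid\mathbb P^n_s)\ge c\,k^{-2}e_s^{n,k}$ with $c>0$ independent of $n$, $k$ and $s$. If $n\in\mathcal N$ and $(n,k)$ has a witness with parameter $\theta$, then
$$c\,k^{-2}2^k\le\mathbb E_\theta\mathbf t^\phi\le K\,\mathbb E_\theta\mathbf t(\cdot\mid\mathbb P^n_\theta)\le K.$$
This bounds $k$ independently of $n$. ∎

**Proof of Theorem 4.** Assume (I). Lemma 4 gives
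$$c\min(|\hat\theta|,|\hat\theta|^2)\le\ell_Q(0)-\inf V.$$
So $\hat\theta(x)$ is the unique minimiser of a computable function on a ball whose radius can be computed from $x$. Hence $\hat\theta$ is computable, and the sets $G_s$ of Appendix B.2 are effectively open, uniformly in $n$ and $s$.

The function
$$g(x)=\sum_s\mathbb I_{G_s}(x)\,\mathbf t(x\mid\mathbb P^n_s)$$
is therefore l.s.c. on $\mathcal X$. By (3), its expectation under every $\mathbb P_\theta^n$ is at most $K'$, which we may take to be an integer. Lemma 5 applied to $g/K'$ gives $g\le^\times\mathbf t(\cdot\mid\mathbb P^n_\theta)$, uniformly in $n$ and $\theta$. Consequently
$$\mathbf t^{\mathcal P_n}(x)\le\mathbf t(x\mid\mathbb P^n_{\hat s(x)})\le g(x)\le^\times\mathbf t^{\mathcal P_n}(x).$$

For part 2, suppose that $\mathbf t^\phi\le K\,\mathbf t^{\mathcal P_n}$ for infinitely many $n$. Lemma 6 shows that $C_n$ is bounded along these $n$. By Theorem 1, condition (I) holds. ∎

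**Proof of Theorem 5.** In the function $E$ of Appendix B.4, take $e_s=\mathbf t(\cdot\mid\mathbb P_s^n)$. The conditions $|s_i-x_i|<1$ are effectively open, so $E$ is l.s.c. By (6) and Lemma 5,
$$\mathbf t^{\mathcal P_n}(x)\le\min_i\mathbf t(x\mid\mathbb P^n_{\lfloor x_i\rfloor})\le E(x)\le^\times\mathbf t^{\mathcal P_n}(x).$$
The two impossibility statements follow from Lemma 6 with $\mathcal N=\{n\}$, together with Theorem 3 and Corollary 2 respectively. ∎
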